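# A SHORT PROOF OF FINITE TERMINATION FOR BRANCH AND BOUND IN ROBUST STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravanbod, Noll and Apkarian compute the worst-case spectral abscissa of a well-posed uncertain system by a branch and bound method in which pruning tests replace upper bounds. Their main theorem says that with a consistent test and a tolerance $\epsilon>0$ the method stops at an $\epsilon$-optimal point. We derive this from one inequality, applied at one level of the search tree, and obtain a bound on the number of iterations. Like the original proof, ours uses the convention that half of the tolerance may be moved into the reference value of the test. An example shows that the statement fails if this convention is dropped.

**Keywords.** Branch and bound · parametric robustness · spectral abscissa · pruning test · finite termination

## 1. Introduction

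A linear system with uncertain real parameters is robustly stable when its spectral abscissa is negative over the whole parameter range. Local optimization can detect a destabilizing parameter, but to certify that there is none, one needs a global method. Branch and bound provides such a certificate, provided that it comes to an end.

This note concerns the algorithm of Ravanbod *et al.* [4]. It uses a yes/no test in place of numerical upper bounds, treats boxes in arbitrary order, and searches a box only after the test has failed on it. The main theorem, [4, Theorem 1], asserts finite termination and $\epsilon$-optimality for consistent tests. Its proof has five parts. Termination is obtained by contradiction, by extracting a sequence of shrinking unpruned boxes and comparing the limit superior of their values with the limit of the lower bounds.

For algorithms with explicit bounds, results of this kind are classical. Balakrishnan *et al.* [1] treat best-bound selection. They find a small box by estimating volumes and aspect ratios, and then examine its parent. Bounding the size of the surviving boxes is also a standard device in geometric branch and bound, see Scholz [5]. The argument closest to ours is that of Chen and Zhou [2, Theorem 2]. They extract an infinite nested sequence of boxes from a non-terminating run, and reach a contradiction because the lower bound found in a small box eliminates the next one.

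We take the passage between parent and child from [1, 2], and the choice of scale and the accuracy estimate from [4]. The simplification is to make that passage at a depth fixed before the run begins, where all boxes are cubes of the same size. Such a cube has no grandchildren, and so the tree is finite. This needs no argument by contradiction, no sequence of boxes, no limit of lower bounds and no volume estimate. Besides the definitions, we use only continuity of eigenvalues and uniform continuity on a compact set.

Sections 2 and 3 describe the problem and the algorithm. The proof of the main theorem is in section 4.1, which is followed by a complement on weakly consistent tests in section 4.2. Section 5 gives two examples concerning the hypotheses.

## 2. Problem setting

Let
$$A(\delta)=A+B\Delta(I-D\Delta)^{-1}C,\qquad \Delta=\operatorname{diag}[\delta_1I_{r_1},\dots,\delta_mI_{r_m}].$$
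Throughout, the system is *well-posed*, meaning that $I-D\Delta$ is invertible for all $\delta\in[-1,1]^m$, so that $A(\delta)$ is defined there. The quantity to be computed is
$$\alpha^*=\max_{\delta\in[-1,1]^m}f(\delta),\qquad f(\delta)=\max\{\operatorname{Re}\lambda:\lambda\text{ eigenvalue of }A(\delta)\}.\tag{1}$$
The eigenvalues of a matrix depend continuously on its entries [3, Appendix D]. Hence $f$ is continuous on $[-1,1]^m$, and therefore uniformly continuous. We need no other property of $f$.

## 3. The algorithm

3.1. **Boxes and lower bounds.** A *box* is a product $\mathbf\Delta\subset[-1,1]^m$ of closed intervals of positive length, and its value is $\alpha^*(\mathbf\Delta)=\max_{\mathbf\Delta}f$. To *bisect* a box is to halve one of its longest edges, and the two resulting closed boxes are its *children*. The cube $[-1,1]^m$ has depth $0$, and each bisection increases the depth by one.

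The algorithm stores the best point $\underline\delta$ found so far, called the *incumbent*, and the lower bound $\underline\alpha=f(\underline\delta)$. Thus $\underline\alpha$ never decreases. Candidates come from a local solver, of which we require only that it return a point of the box in which it is called.

3.2. **Pruning tests.** The following notion is from [4].

**Definition 1.** A *pruning test* assigns to a box $\mathbf\Delta$, a reference value $a\in\mathbb R$ and a tolerance $\epsilon\geqslant0$ an answer $\mathscr P(\mathbf\Delta,a,\epsilon)$, either `pruning` or `not_pruning`, such that
$$\mathscr P(\mathbf\Delta,a,\epsilon)=\texttt{pruning}\quad\Longrightarrow\quad\alpha^*(\mathbf\Delta)\leqslant a+\epsilon.\tag{2}$$

In [4] a test is given a tolerance by replacing $a$ with $a+\epsilon$, see formula (13) and Lemma 3 there. In particular,
$$\mathscr P(\mathbf\Delta,a,\epsilon)=\mathscr P(\mathbf\Delta,a+\tfrac\epsilon2,\tfrac\epsilon2).\tag{3}$$
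This identity is not listed in the statement of [4, Theorem 1], but part 5) of its proof uses it for a general test. We adopt the same convention and state it explicitly. Example 1 shows that it cannot be omitted.

---

**Algorithm 1.** Branch and bound for (1), after [4].

1. Obtain $\underline\delta$ and $\underline\alpha$ from the local solver, and start with the list $\mathscr L=\{[-1,1]^m\}$.
2. While $\mathscr L\neq\emptyset$, remove a box $\mathbf\Delta$ from $\mathscr L$, selected by any ranking rule.
   - If $\mathscr P(\mathbf\Delta,\underline\alpha,\epsilon)=\texttt{pruning}$, discard $\mathbf\Delta$.
   - Otherwise bisect $\mathbf\Delta$ and add its children to $\mathscr L$. Then call the solver in $\mathbf\Delta$, and update $\underline\delta$ and $\underline\alpha$ if it returns a better point.
3. Return $\underline\delta$ and $\underline\alpha$.

---

## 4. Convergence and finite termination

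Termination requires the test to be nearly exact on small boxes. Two forms of this requirement are introduced in [4].

**Definition 2.** A pruning test is *consistent* if to each $\epsilon>0$ there corresponds $\eta>0$ with
$$\operatorname{diam}(\mathbf\Delta)<\eta\ \text{ and }\ a\geqslant\alpha^*(\mathbf\Delta)\quad\Longrightarrow\quad\mathscr P(\mathbf\Delta,a,\epsilon)=\texttt{pruning}.$$
It is *weakly consistent* if this holds with $a\geqslant\alpha^*$ in place of $a\geqslant\alpha^*(\mathbf\Delta)$.

4.1. **Consistent tests.** We now prove the main theorem of [4].

**Theorem 1.** *Let $\mathscr P$ be a consistent pruning test, with the convention (3), and let $\epsilon>0$. For every ranking rule, Algorithm 1 empties its list in finitely many iterations and returns an incumbent of value $\underline\alpha\geqslant\alpha^*-\epsilon$.*

*Proof.* By uniform continuity and consistency, there is an integer $k\geqslant0$ such that for every box $\mathbf\Delta$ with edges of length at most $2^{1-k}$,

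(i) $f$ varies by at most $\frac\epsilon2$ on $\mathbf\Delta$;

(ii) $\mathscr P(\mathbf\Delta,a,\frac\epsilon2)=\texttt{pruning}$ for all $a\geqslant\alpha^*(\mathbf\Delta)$.

Starting from a cube, $m$ successive bisections halve each edge once. So a box $\mathbf\Delta$ of depth $mk$ is a cube of edge $2^{1-k}$. If it is bisected, the solver returns some $\delta\in\mathbf\Delta$, and from then on each child $\mathbf\Delta'$ satisfies, by (i),
$$\alpha^*(\mathbf\Delta')\leqslant f(\delta)+\tfrac\epsilon2\leqslant\underline\alpha+\tfrac\epsilon2 .$$
By (ii) and (3), $\mathbf\Delta'$ is pruned when it is selected. Hence the binary tree of boxes has depth at most $mk+1$. Each iteration uses up one node, so the list is empty after fewer than $2^{mk+2}$ iterations.

The pruned boxes then cover $[-1,1]^m$. On each of them $f\leqslant\underline\alpha+\epsilon$, by (2) and because $\underline\alpha$ never decreases. $\square$

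**Remark 1.** The integer $k$ depends only on $f$, $\mathscr P$ and $\epsilon$. The bound $2^{mk+2}$ therefore holds for all ranking rules and all local solvers at once.

**Remark 2.** The only role of (3) is to identify the call made by the algorithm with $\mathscr P(\mathbf\Delta,\underline\alpha+\frac\epsilon2,\frac\epsilon2)$. If the algorithm makes the latter call instead, the same proof applies to every consistent test, whether or not it satisfies (3).

4.2. **Weakly consistent tests.** The *width-first rule* of [4] requires that, in an infinite run, the largest diameter in $\mathscr L$ tend to $0$. Under this rule, [4, Theorem 2] asserts termination for weakly consistent tests. That assertion has a borderline exception, which the next statement identifies and Example 2 realizes. Call a test *strict* if (2) holds with a strict inequality.

**Theorem 2.** *Let $\mathscr P$ be a weakly consistent pruning test satisfying (3), let $\epsilon>0$, and assume the width-first rule. Then either Algorithm 1 stops with $\underline\alpha\geqslant\alpha^*-\epsilon$, or it runs forever with $\underline\alpha=\alpha^*-\epsilon$ from some iteration on. If $\mathscr P$ is strict, it stops.*

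*Proof.* A finite run ends with $\underline\alpha\geqslant\alpha^*-\epsilon$, as in Theorem 1. Consider an infinite run.

1\) We have $\underline\alpha\leqslant\alpha^*-\epsilon$ throughout. Otherwise there is $\gamma=2^{-j}\epsilon$ such that $\underline\alpha+\epsilon-\gamma\geqslant\alpha^*$ from some iteration on. Applying (3) $j$ times gives
$$\mathscr P(\mathbf\Delta,\underline\alpha,\epsilon)=\mathscr P(\mathbf\Delta,\underline\alpha+\epsilon-\gamma,\gamma).$$
By weak consistency and the width-first rule, every box selected after a certain iteration is then pruned. This exhausts the list, a contradiction.

2\) Follow a branch of boxes containing a global maximizer $\delta^*$. By the width-first rule, each of them is selected at some time. If all were bisected, the points returned by the solver in these boxes would converge to $\delta^*$, so that $\underline\alpha\to\alpha^*$, contrary to 1). Hence one of them is pruned, and from then on $\alpha^*\leqslant\underline\alpha+\epsilon$ by (2). Together with 1) this gives equality, which is impossible for a strict test. $\square$

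## 5. Examples

In both examples $A(\delta)$ is affine in $\delta$, so it has the form of section 2 with $D=0$, and $A(0)$ is stable. The solver starts at the center of its box and stays there if the center is a local maximizer.

**Example 1.** *Theorem 1 fails without (3).* Let $m=2$ and $A(\delta)=\operatorname{diag}[-1,\ \delta_1-4\delta_2-4]$. Let $\mathscr P$ ignore the tolerance and prune exactly when $\alpha^*(\mathbf\Delta)\leqslant a$. This is a consistent pruning test.

Always select the box containing $(-1,-1)$. It has the form $[-1,-1+s]\times[-1,-1+t]$ with $0<s\leqslant2t$. At its center the second eigenvalue is $-1+\frac s2-2t<-1$. So $f=-1$ near the center, the solver does not move, and $\underline\alpha$ remains $-1$. But the box contains $(-1+s,-1)$, where $f=-1+s>\underline\alpha$. The selected box is therefore never pruned, and the run is infinite.

**Example 2.** *The exception in Theorem 2 occurs.* Let $m=1$ and $A(\delta)=\operatorname{diag}[-1,\ 2\delta-2]$, so that $\alpha^*=0$ and $f=-1$ on $[-1,\frac12]$. Let $\mathscr P$ prune a box containing $-1$ exactly when $a+\epsilon>0$, and any other box exactly when $a+\epsilon\geqslant0$. This is a weakly consistent pruning test satisfying (3).

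Take $\epsilon=1$ and always select a longest interval, which complies with the width-first rule. Initially $\underline\alpha=-1$. While this holds, intervals containing $-1$ are bisected and all others are pruned. The solver is thus started only in $[-1,0]$, where it does not move. Hence $\underline\alpha=-1=\alpha^*-\epsilon$ at every iteration, and the list is never empty.

## 6. Conclusion

Under the tolerance convention (3), finite termination with a consistent test comes down to one observation: any point of a sufficiently small box is good enough to prune both of its children. The quality of the local solver and the order of evaluation may affect the running time greatly, but they play no part in the proof.
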